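\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CBH}{\hat{\mathcal{B}}}
\newcommand{\HH}{\hat{H}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact Equilibrium of Blockchain Miners\\ with Dynamic Asset Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the game of Yamamoto, Laszka, and Kojima, in which competing miners
choose both hash rate and leverage to maximize the expected log-return. Their
equilibrium rests on a second-order approximation and is not an equilibrium of
the game itself. We find the exact one, for arbitrary cost rates and facility
prices. If any positive amount of hash rate is held fixed, it is the only
equilibrium of the stage game, even among mixed and correlated equilibria. If
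none is held fixed, it remains the only pure equilibrium, but mixed equilibria
with arbitrarily high growth rates appear. At the exact equilibrium, a miner has
a majority if and only if its break-even hash rate exceeds $2.96\ldots$ times the
world hash rate, where the approximation gave the factor $2$. When there are at
least two growth-rate miners and all of them are active, we also show that the
repeated game has collusive equilibria despite its finite horizon.
\end{abstract}

\noindent\textbf{\textit{Keywords---}} Blockchain, Kelly Strategy, Correlated
Equilibrium, Contest

\section{Introduction}

\subsection{Background}
The security of a Proof-of-Work blockchain depends on how the hash rate is
divided, and this division results from the miners' investment decisions.
Yamamoto, Laszka, and Kojima~\cite{YLK} model these decisions by the
\emph{Nakamoto Game}. Before each block, a miner chooses a balance sheet, which
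fixes how much it mines and how much equity backs the operation. Its payoff is
the logarithm of the gross return on equity, following Kelly~\cite{Kelly}. Such
a miner is called a growth-rate miner.

Their main result~\cite[Theorem~3 and Corollary~3]{YLK} is an equilibrium point,
for miners with a common facility price, at which miner $i$ has the share
\begin{equation}\label{eq:old}
\frac12\left(\frac{Y_i}{H}-1\right)
\end{equation}
of the world hash rate $H$. Here $Y_i$ is the world hash rate at which miner $i$
breaks even after interest. The derivation replaces the expected log-return by a
function of the Sharpe ratio, which is accurate when profit margins are small. A
majority share, however, requires a large margin. Formula~\eqref{eq:old} can also
be negative, and uniqueness of the equilibrium is not addressed.

\subsection{A Profitable Deviation}
A small example shows that the approximation matters. Take two identical miners
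with $Y_1=Y_2=1$ and no other hash rate. By~\eqref{eq:old}, each runs hash rate
$1/4$. Each then pays $1/4$ of the block reward per block and wins with
probability $1/2$. With the best leverage, its expected log-return exceeds the
riskfree one by
\[
\tfrac12\log\tfrac{1/2}{1/4}+\tfrac12\log\tfrac{1/2}{3/4}\approx0.144
\]
(see Proposition~\ref{prop:kelly}). If one miner cuts its hash rate to $1/6$, it
wins with probability $2/5$ and obtains
\[
\tfrac25\log\tfrac{2/5}{1/6}+\tfrac35\log\tfrac{3/5}{5/6}\approx0.153 .
\]
So $(1/4,1/4)$ is not an equilibrium. At the true equilibrium, each miner runs
hash rate about $0.169$ and obtains about $0.289$.

\subsection{Exact Equilibrium and Its Uniqueness}
This paper works with the logarithmic payoff itself. We give the exact best
response (Theorem~\ref{thm:response}) and the exact equilibrium of competing
miners (Theorem~\ref{thm:main}). Facility prices may differ, and inefficient
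miners may stay out.

Our main result concerns uniqueness. As in~\cite{YLK}, some miners may keep fixed
balance sheets, with total hash rate $Z$. If $Z>0$, the stage game has no other
equilibrium, even when the miners randomize or act on correlated private signals.
The payoffs are not concave, so the standard criteria do not give this. We prove
it by an inequality that every best response to a \emph{random} hash rate
satisfies (Proposition~\ref{prop:key}). The proof also covers miners with
different degrees of constant relative risk aversion
(Proposition~\ref{prop:crra}).

Two further results show where uniqueness ends. If $Z=0$, the pure equilibrium is
still unique, but there are infinitely many mixed ones
(Theorem~\ref{thm:mixed}). If there are at least two growth-rate miners and all
of them are active, they can collude in the repeated game by reacting to past
hash rates (Theorem~\ref{thm:repeated}).

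\subsection{Predicting a Majority of the Hash Rate}
The exact share of an active miner is always smaller than~\eqref{eq:old}. For
ordinary mining pools the correction is mild: the range of about $9\%$--$13\%$
in~\cite{YLK} becomes $8.3\%$--$11.5\%$. For a dominant miner it is large.
Suppose the world hash rate is $85\%$ of the break-even hash rate of ordinary
miners. Then a majority requires an advantage in cost-efficiency of about
$152\%$, where \cite{YLK} estimates $70\%$.

\subsection{Related Works}

\subsubsection{Equilibrium Points Among Miners}
The closest work is that of Yamamoto et al.~\cite{YLK}, whose model we use. Their
Appendix~A already contains the exact optimal leverage for a given hash rate, but
they optimize the hash rate only after approximating. We know of no later exact
solution.

Arnosti and Weinberg show that risk-neutral miners have a unique pure
equilibrium, with shares $\max(1-H/Y_i,0)$ in our notation~\cite{AW}. Li et al.\
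study risk-averse miners in a mean field game where wealth is a state
variable~\cite{LRS}.

\subsubsection{Contests and Correlated Equilibria}
Cornes and Hartley analyze contests through share functions, which express a
player's share in terms of the total effort. We use their method to construct the
pure equilibrium. They prove uniqueness of the pure equilibrium under constant
absolute risk aversion~\cite{CH03} and show that it can fail for general
risk-averse players~\cite{CH12}. Yamazaki proves it under non-increasing absolute
risk aversion~\cite{Yamazaki}. In these contests wealth is given, whereas equity
is a choice in the Nakamoto Game.

Liu~\cite{Liu}, Neyman~\cite{Neyman}, and Ui~\cite{Ui} prove uniqueness of
correlated equilibrium for linear Cournot games, games with a smooth strictly
concave potential, and a class of concave games, respectively. We follow their
general plan of summing one inequality per player, but need a different
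inequality. Sandomirskiy and Wincelberg obtain uniqueness even of coarse
correlated equilibrium for the risk-neutral Tullock contest with linear
costs~\cite{SW}.

\subsubsection{Multiple Equilibria}
Baye and Morgan~\cite{BM} and Kaplan and Wettstein~\cite{KW} show that unbounded
monopoly profits create profitable mixed equilibria in Bertrand competition.
Theorem~\ref{thm:mixed} is an analogue for mining. Bernheim and
Dasgupta~\cite{BD} and Kamada and Kandori~\cite{KK} sustain cooperation by letting
it fade as the end of the game approaches. Theorem~\ref{thm:repeated} applies
their idea.

\section{Mining with Dynamic Asset Allocation}

\subsection{Model}
We recall the game of~\cite{YLK}.

\textbf{Environment} The block reward is $B>0$, the mean time between blocks is
$\tau>0$, and the riskfree rate per block is $r\ge0$.

\textbf{Players} The growth-rate miners form the set $I=\{1,\dots,m\}$, and we
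call them Players. Player $i$ has a facility price $d_i>0$ and a cost rate
$c_i>0$, both per unit of hash rate. It chooses a balance sheet
$\CB_i=(E_i,L_i,M_i,F_i)$ of nonnegative Equity, Liabilities, Mining Assets, and
Riskfree Assets, subject to $E_i+L_i=M_i+F_i$ and $L_iF_i=0$. The balance sheet
is thus determined by $E_i$ and the hash rate $h_i=M_i/d_i$. Miners with fixed
balance sheets supply a further hash rate $Z\ge0$. We write
\[
H=Z+\sum_{i\in I}h_i,\qquad p_i=\frac{h_i}{H},\qquad Y_i=\frac{B}{c_i+rd_i}.
\]
For $d_i=1$, our $Y_i$ is the $Y_i'$ of~\cite{YLK}. Player $i$ is \emph{active}
if $h_i>0$.

\textbf{Stage game} Player $i$ wins the block with probability $p_i$. With
$\mathbf 1_i$ the indicator of this event, its payoff is
\[
\log\left(1+\frac{B\mathbf 1_i-c_ih_i-r(L_i-F_i)}{E_i}\right)
=\log(1+r)+\log\bigl(1+b_i(\mathbf 1_i-q_i)\bigr),
\]
where $q_i=h_i/Y_i$ and $b_i=B/((1+r)E_i)$. The equality follows from
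$L_i-F_i=M_i-E_i$. We call the expectation of the last term the \emph{excess
payoff}.

For the logarithm to be defined after a loss, we require $E_i>0$ and $b_iq_i<1$.
An inactive Player never wins, and its excess payoff is $0$ for every Equity. We
therefore count all balance sheets with $M_i=0$ as a single choice.

\textbf{Nakamoto Game} We take the difficulty to be adjusted exactly, so that
blocks arrive as a Poisson process of rate $1/\tau$. A stage begins at time $0$
and after each block. Its payoff is received if the next block arrives by the
deadline $T$. Players observe the clock and all past hash rates, and maximize the
expected sum of their payoffs. The number of stages does not depend on play, so
we may work with excess payoffs.

\subsection{Equilibrium Notions}
A balance sheet is a \emph{best response} to a random variable $A\ge0$ if it
maximizes the Player's excess payoff when all other miners have total hash rate
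$A$. Both hash rate and Equity are chosen before $A$ is realized.

A \emph{correlated equilibrium} of the stage game is a random profile
$(\CB_i)_{i\in I}$ in which, for each $i$ and almost surely, $\CB_i$ is a best
response to the conditional law of $H-h_i$ given $\CB_i$. It is a \emph{mixed
equilibrium} if the $\CB_i$ are independent, and a \emph{pure equilibrium} if
they are constant.

\subsection{Share Function}
For $t>0$, define
\begin{equation}\label{eq:rho}
\rho(t)=1-\frac{1-e^{-t}}{t},\qquad \kappa(t)=\rho(t)+(1-\rho(t))e^t .
\end{equation}
Then
\begin{equation}\label{eq:series}
\rho(t)=\int_0^1(1-e^{-tv})\,dv,\qquad
\kappa(t)=1+\frac{2(\cosh t-1)}{t}=1+t+\frac{t^3}{12}+\cdots .
\end{equation}
Both functions have positive derivatives, $\rho$ has range $(0,1)$, and $\kappa$
has range $(1,\infty)$. The \emph{share function} is
\[
s(y)=0\quad(0<y\le1),\qquad s(y)=\rho(\kappa^{-1}(y))\quad(y>1).
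\]
It is continuous, strictly increasing on $[1,\infty)$, and tends to $1$ at
infinity.

\section{Exact Decision of Asset Allocation and Finance}

\begin{theorem}\label{thm:response}
Suppose the miners other than Player $i$ have a constant total hash rate $A>0$.
Then Player $i$ has a unique best response. Its hash rate is the unique $h\ge0$
with
\[
\frac{h}{H}=s\left(\frac{Y_i}{H}\right),\qquad H=h+A .
\]
It is positive if and only if $A<Y_i$, and in that case the Equity is
\begin{equation}\label{eq:equity}
E=\frac{B}{1+r}\cdot\frac{H(Y_i-h)}{Y_i(Y_i-H)} .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:main}
Suppose $Z>0$ or $m\ge2$. Then the equation
\begin{equation}\label{eq:H}
\sum_{i\in I}s\left(\frac{Y_i}{\HH}\right)+\frac{Z}{\HH}=1
\end{equation}
has a unique solution $\HH>0$. Let $\CBH$ be the profile with hash rates
$\hat h_i=\HH\,s(Y_i/\HH)$ in which the active Players have the
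Equity~\eqref{eq:equity}.
\begin{enumerate}
\item[(1)] $\CBH$ is the unique pure equilibrium of the stage game.
\item[(2)] Every correlated equilibrium with $\E[1/H]<\infty$ equals $\CBH$
almost surely.
\item[(3)] In particular, if $Z>0$, then $\CBH$ is the unique correlated
equilibrium, and hence the unique mixed equilibrium.
\end{enumerate}
\end{theorem}

In the remaining case, $Z=0$ and $m=1$, the Player has no best response, as the
proof of Proposition~\ref{prop:foc} shows. The next theorem shows that the
condition in~(3) is necessary, whatever the costs are.

\begin{theorem}\label{thm:mixed}
Suppose $Z=0$ and $m\ge2$. For every $N>0$, the stage game has a mixed
equilibrium in which every Player's excess payoff is finite and larger than $N$.
\end{theorem}

For a vector $h$ of positive hash rates, let $U_i(h)$ be the supremum of Player
$i$'s excess payoff over its Equity.

\begin{theorem}\label{thm:repeated}
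Suppose $Z>0$ or $m\ge2$.
\begin{enumerate}
\item[(1)] Playing $\CBH$ in every stage is a subgame perfect equilibrium of the
Nakamoto Game. If $Z>0$, it is the only one in which each Player's possibly mixed
choice depends on the clock alone.
\item[(2)] Suppose $m\ge2$ and all Players are active in $\CBH$. Then there are
vectors $\tilde h$ of positive hash rates with $U_i(\tilde h)>U_i(\hat h)$ for all
$i$. For each of them there is a $T_0$ with the following property. For every
$T>0$, some subgame perfect equilibrium plays $\tilde h$ in all stages that begin
before $T-T_0$, and gives every Player more than the repetition of $\CBH$.
\end{enumerate}
\end{theorem}

We prove Theorems~\ref{thm:response} and~\ref{thm:main} in this section, omitting
the index $i$ when only one Player is involved. Theorems~\ref{thm:mixed}
and~\ref{thm:repeated} are proved in Appendices~\ref{app:mixed}
and~\ref{app:repeated}.

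\subsection{Optimal Equity}
For $\pi\in[0,1]$ and $q>0$, let $G(\pi,q)=0$ if $\pi\le q$, and
\[
G(\pi,q)=\pi\log\frac{\pi}{q}+(1-\pi)\log\frac{1-\pi}{1-q}\qquad\text{if }\pi>q .
\]
The latter is a Kullback--Leibler divergence whose second term is not positive.
Hence
\begin{equation}\label{eq:Gupper}
0<G(\pi,q)\le\pi\log(\pi/q)\qquad\text{if }\pi>q .
\end{equation}
The function $G$ is continuous; at $q=1$ this follows from~\eqref{eq:Gupper}. The
following is Kelly's classical formula~\cite{Kelly} in our notation.

\begin{prop}\label{prop:kelly}
Suppose a Player has hash rate $h>0$ and wins with probability $\pi$. Let
$q=h/Y$. The supremum of its excess payoff over Equity is $G(\pi,q)$. If
$q<\pi<1$, the supremum is attained only at $b=\frac{\pi-q}{q(1-q)}$. If
$\pi\le q$ and $\pi<1$, every Equity gives a negative excess payoff.
\end{prop}

\begin{proof}
The excess payoff is $\pi\log(1+b(1-q))+(1-\pi)\log(1-bq)$, where $b$ ranges over
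$(0,1/q)$. This is concave in $b$, and strictly concave if $\pi<1$. At $b=0$ it
has value $0$ and derivative $\pi-q$, which settles the case $\pi\le q$. If
$q<\pi<1$, the derivative vanishes at the stated $b$, where $1+b(1-q)=\pi/q$ and
$1-bq=(1-\pi)/(1-q)$. If $q<\pi=1$, the payoff increases to $\log(1/q)$ as
$b\to1/q$.
\end{proof}

\subsection{Response to a Random Hash Rate}

\begin{prop}\label{prop:foc}
Suppose a balance sheet with hash rate $h$ is a best response to a random
$A\ge0$. Put $H=h+A$, $p=h/H$, and $\pi=\E[p]$. If $h=0$, then $Y\,\E[1/H]\le1$.
If $h>0$, then there is a $t>0$ with
\begin{equation}\label{eq:foc}
Y\,\E[1/H]=\pi+(1-\pi)e^t,\qquad \E[p^2]=\rho(t)\,\pi .
\end{equation}
\end{prop}

\begin{proof}
For $x>0$, let $\pi(x)=\E[x/(x+A)]$ and $g(x)=G(\pi(x),x/Y)$. By
Proposition~\ref{prop:kelly}, $g(x)$ is the supremum of the excess payoffs at
hash rate $x$.

If $h=0$, then $g$ vanishes identically, so $\E[1/(x+A)]\le1/Y$ for all $x>0$.
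Monotone convergence as $x\to0$ gives the claim.

Let $h>0$ and $q=h/Y$. If $A=0$ almost surely, then $g(x)=\log(Y/x)$ for $x<Y$.
This is unbounded, so no best response exists. Hence $\pi<1$. A best response has
a nonnegative excess payoff, so Proposition~\ref{prop:kelly} gives $q<\pi$. Define
\begin{equation}\label{eq:t}
t=\log\frac{\pi(1-q)}{q(1-\pi)}>0 .
\end{equation}
Then $\pi+(1-\pi)e^t=\pi/q=Y\,\E[1/H]$, which is the first equation.

The derivative of $x/(x+A)$ in $x$ lies in $[0,1/(4x)]$. We may therefore
differentiate under the expectation, and $h\pi'(h)=\E[p(1-p)]$. Also,
\[
\frac{\partial G}{\partial\pi}=t,\qquad
q\,\frac{\partial G}{\partial q}=-\frac{\pi-q}{1-q}=-\pi(1-e^{-t}).
\]
Since $h$ maximizes $g$,
\[
0=hg'(h)=t\bigl(\pi-\E[p^2]\bigr)-\pi(1-e^{-t})
=t\bigl(\rho(t)\pi-\E[p^2]\bigr).\qedhere
\]
\end{proof}

Now let $A>0$ be constant. We first solve $h/H=s(Y/H)$. The value $h=0$ is a
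solution exactly when $A\ge Y$. A value $h>0$ is a solution exactly when
$h/H=\rho(t)$ and $Y/H=\kappa(t)$ for some $t>0$, that is, when
\begin{equation}\label{eq:br}
\frac{Y}{A}=\frac{\kappa(t)}{1-\rho(t)},\qquad h=\frac{\rho(t)}{1-\rho(t)}\,A .
\end{equation}
The function $\kappa/(1-\rho)$ increases strictly from $1$ to $\infty$. So there
is exactly one solution $h$ for each $A$, and it is positive if and only if
$A<Y$.

If $A\ge Y$, every $h>0$ has $p<q$ and $p<1$. By Proposition~\ref{prop:kelly},
$h=0$ is then the unique best response. If $A<Y$, the function
$g(x)=G(x/(x+A),x/Y)$ is continuous, positive on $(0,Y-A)$, and zero from $Y-A$
on. It tends to $0$ as $x\to0$ by~\eqref{eq:Gupper}. Thus $g$ attains its maximum
in $(0,Y-A)$, and a best response exists by Proposition~\ref{prop:kelly}. For
constant $A$, equations~\eqref{eq:foc} read $p=\rho(t)$ and $Y/H=\kappa(t)$, so
every best response has the hash rate~\eqref{eq:br}. The optimal $b$ of
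Proposition~\ref{prop:kelly} gives~\eqref{eq:equity}. This proves
Theorem~\ref{thm:response}.

\subsection{Uniqueness of the Equilibrium among Players}
Against a constant hash rate, the optimal share $s(Y/H)$ is a non-increasing
function of $H$. Against a random hash rate, the realized share need not lie on
this curve. The next proposition shows that monotonicity survives on average,
provided that we measure the world hash rate by $1/H$.

\begin{prop}\label{prop:key}
In the setting of Proposition~\ref{prop:foc}, let $\bar H>0$ be any number and
$\bar p=s(Y/\bar H)$. Then
\[
J:=\E\left[(p-\bar p)\left(1-\frac{\bar H}{H}\right)\right]\le0,
\]
and $J=0$ only if $h=\bar p\bar H$.
\end{prop}

\begin{proof}
Put $y=Y/\bar H$. By Proposition~\ref{prop:foc}, $\E[1/H]$ is finite, so $J$ is
well defined.

Suppose $h=0$, so that $J=-\bar p\,(1-\bar H\,\E[1/H])$. If $\bar p=0$, then $J=0$
and $h=\bar p\bar H$. If $\bar p>0$, then $\bar H\,\E[1/H]\le1/y<1$, so $J<0$.

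Suppose $h>0$. Take $t$ from~\eqref{eq:foc} and write $\rho=\rho(t)$ and
$\kappa=\kappa(t)$. The second equation of~\eqref{eq:foc}, divided by $h$, gives
$\E[p/H]=\rho\,\E[1/H]$. Hence $J=\pi-\bar p-(\rho-\bar p)\bar H\,\E[1/H]$. By the
first equation, $J=\varphi(\pi)$ for the affine function
\[
\varphi(x)=x-\bar p-(\rho-\bar p)\,\frac{x+(1-x)e^t}{y}.
\]
Since $\pi^2\le\E[p^2]=\rho\pi$, we have $0<\pi\le\rho$. We check $\varphi$ at the
two ends of $[0,\rho]$.

At the right end,
\[
\varphi(\rho)=\bigl(s(\kappa)-s(y)\bigr)\left(1-\frac{\kappa}{y}\right)\le0 .
\]
As $\kappa>1$, equality holds only if $\kappa=y$.

At the left end, $\varphi(0)=-\bar p+(\bar p-\rho)e^t/y$. If $\rho\ge\bar p$,
neither term is positive, and they are not both zero because $\rho>0$. If
$\rho<\bar p$, then $\kappa<y$, and~\eqref{eq:rho} gives
\[
(\bar p-\rho)e^t\le\bar p\,(1-\rho)e^t\le\bar p\,\kappa<\bar p\,y .
\]
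In both cases $\varphi(0)<0$.

Therefore $J\le0$, and $J=0$ forces $\pi=\rho$ and $\kappa=y$. In that case
$\pi=\bar p$, and the first equation of~\eqref{eq:foc} gives $\E[1/H]=1/\bar H$.
So $h=\pi/\E[1/H]=\bar p\bar H$.
\end{proof}

We turn to Theorem~\ref{thm:main}. Let $\Phi(x)=\sum_{i\in I}s(Y_i/x)+Z/x$. This
function is continuous and non-increasing, and it is strictly decreasing where it
is positive. It tends to $0$ as $x\to\infty$. As $x\to0$, it tends to $\infty$ if
$Z>0$ and to $m\ge2$ otherwise. So~\eqref{eq:H} has a unique solution. The profile
$\CBH$ has world hash rate $\HH$, and $\HH-\hat h_i>0$ because $s<1$. By
Theorem~\ref{thm:response}, $\CBH$ is a pure equilibrium.

Take any correlated equilibrium with $\E[1/H]<\infty$. Let $\hat p_i=s(Y_i/\HH)$
and
\[
J_i=\E\left[(p_i-\hat p_i)\left(1-\frac{\HH}{H}\right)\,\middle|\,\CB_i\right].
\]
Proposition~\ref{prop:key}, applied to the conditional law with $\bar H=\HH$,
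gives $J_i\le0$ almost surely. On the other hand, $\sum_ip_i=1-Z/H$ and
$\sum_i\hat p_i=1-Z/\HH$. All the terms are integrable, so
\[
\sum_{i\in I}\E[J_i]
=\E\left[\frac{Z}{\HH}\left(1-\frac{\HH}{H}\right)^2\right]\ge0 .
\]
Hence every $J_i$ vanishes almost surely. By the equality case of
Proposition~\ref{prop:key}, $h_i=\hat h_i$ almost surely for all $i$.
Theorem~\ref{thm:response} then determines the Equity of each active Player, which
gives~(2).

Part~(3) follows from $H\ge Z$. In a pure equilibrium $H$ is a constant, and it is
positive by Proposition~\ref{prop:foc}, so (2) also gives the uniqueness in~(1).
This proves Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:share}
Let $t^*\approx1.5936$ be the positive root of $t=2(1-e^{-t})$, and let
$\kappa^*=(1+e^{t^*})/2\approx2.9608$. At the equilibrium $\CBH$, the following
hold.
\begin{enumerate}
\item[(1)] Player $i$ is active if and only if $Y_i>\HH$.
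\item[(2)] Player $i$ has more than half of the world hash rate if and only if
$Y_i>\kappa^*\HH$. In terms of the parameters, this is the condition
\[
\sum_{j\in I\setminus\{i\}}s\left(\frac{\kappa^*Y_j}{Y_i}\right)
+\frac{\kappa^*Z}{Y_i}<\frac12 .
\]
\item[(3)] The share of a Player with $y=Y_i/\HH>1$ is strictly less than
$(y-1)/2$. As $y\to1$, it equals $\frac{y-1}{2}-\frac{(y-1)^2}{6}+O((y-1)^3)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part~(1) follows from the definition of $s$. For~(2), note that $\rho(t^*)=1/2$
and $\kappa(t^*)=\kappa^*$, and that $\HH<Y_i/\kappa^*$ is equivalent to
$\Phi(Y_i/\kappa^*)<1$. For~(3), equations~\eqref{eq:series} give
$\rho(t)<t/2<(\kappa(t)-1)/2$. They also give $\rho(t)=t/2-t^2/6+O(t^3)$ and
$\kappa(t)-1=t+O(t^3)$.
\end{proof}

Thus~\eqref{eq:old} is the first-order term of the exact share, and it is never
exact for an active Player.

\section{Implications in Practice}

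\subsection{Shares of Mining Pools}
The table compares three predictions of a miner's share at given values of
$Y_i/H$. The entries are rounded. The first two columns are the cases calibrated
to Bitcoin in~\cite{YLK}.
\begin{center}
\begin{tabular}{l|cccc}
$Y_i/H$ & $1/0.85$ & $1/0.80$ & $2$ & $\kappa^*$\\ \hline
Risk-neutral~\cite{AW} & $15.0\%$ & $20.0\%$ & $50.0\%$ & $66.2\%$\\
Growth-rate, approximate~\cite{YLK} & $8.8\%$ & $12.5\%$ & $50.0\%$ & $98.0\%$\\
Growth-rate, exact & $8.3\%$ & $11.5\%$ & $34.9\%$ & $50.0\%$
\end{tabular}
\end{center}
Suppose ordinary miners have break-even hash rate $Y$ and $\HH=0.85\,Y$. By
Corollary~\ref{cor:share}, Player $i$ has a majority if and only if
$Y_i/Y>0.85\,\kappa^*\approx2.52$. Its unit cost must then be about $60\%$ below
the ordinary one. The approximation gives the ratio $1.7$, or a unit cost about
$41\%$ below.

\subsection{Equal Costs Do Not Exclude a Majority}
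If $m\ge2$ and all $Y_i$ are equal, the Players have equal shares in $\CBH$, so
none has a majority. This confirms a conclusion of~\cite{YLK} for the exact
payoff. For $Z>0$, Theorem~\ref{thm:main} extends it to every correlated
equilibrium of the stage game.

The conclusion does not extend to every equilibrium of the repeated game. Keep
the $Y_i$ equal, let $Z=0$, and take any positive shares $p_1,\dots,p_m$ with
sum~$1$. For $\tilde h_i=\varepsilon p_i$, the payoff
$U_i(\tilde h)=G(p_i,\varepsilon p_i/Y_i)$ tends to infinity as
$\varepsilon\to0$. By Theorem~\ref{thm:repeated}, some subgame perfect equilibrium
maintains these shares except during a final period whose length is bounded
independently of $T$.

\subsection{Miners with Other Attitudes to Risk}
Suppose Player $i$ evaluates its gross return $w$ in the stage game by
$u_{\gamma_i}(w)$, where $u_\gamma(w)=(w^{1-\gamma}-1)/(1-\gamma)$ and $u_1=\log$.

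\begin{prop}\label{prop:crra}
Let $Z>0$ and $\gamma_1,\dots,\gamma_m>0$. Define $\rho_\gamma$ by
\[
\frac{1}{1-\rho_\gamma(t)}=\int_0^1\bigl(1-v+ve^{-t/\gamma}\bigr)^{-\gamma}\,dv,
\]
and obtain $\kappa_\gamma$ and $s_\gamma$ from $\rho_\gamma$ as $\kappa$ and $s$
were obtained from $\rho$. Then the stage game has a unique correlated
equilibrium. It is pure, and its hash rates are those of Theorem~\ref{thm:main}
with $s_{\gamma_i}$ in place of $s$ for Player $i$.
\end{prop}

The proof is in Appendix~\ref{app:crra}.

\section{Conclusions}
The equilibrium of competing growth-rate miners can be computed without
approximation from one scalar equation. It is the only correlated equilibrium of
the stage game precisely when some hash rate is held fixed. A majority at this
equilibrium needs a much larger cost advantage than the Sharpe ratio suggests. In
the repeated game without fixed hash rate, however, collusion can support a
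majority with no cost advantage. All these results use the assumption
of~\cite{YLK} that Equity is chosen freely in each stage.

\appendix

\section{Proof for the Mixed Equilibria in Theorem~\ref{thm:mixed}}
\label{app:mixed}
We give each Player a small chance of mining alone, solve this perturbed game, and
let the chance tend to zero.

Choose the unit of hash rate so that $Y_i\le1$ for all $i$. Put
$\ell(x)=\log(1/x)$ and $C=\log2+\max_i\ell(Y_i)$. We have
$G(\pi,q)\ge\pi\ell(q)-\log2$. For $\pi>q$ this holds because the binary entropy
is at most $\log2$, and for $\pi\le q$ because $\pi\ell(q)\le1/e$.
By~\eqref{eq:Gupper}, also $G(\pi,q)\le\pi\max(\ell(q),0)$. Hence
\begin{equation}\label{eq:Gapprox}
\bigl|G(\pi,x/Y_i)-\pi\ell(x)\bigr|\le C\qquad(0<x\le2).
\end{equation}

\textbf{Perturbed game} Fix $K=N+2C+1$. For $\delta\in(0,1)$, define
$\varepsilon\in(0,1)$ by $\delta^{m-1}\ell(\varepsilon)=K$. Given probability
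measures $\mu_1,\dots,\mu_m$ on $[\varepsilon,1]$, let $X_1,\dots,X_m$ be
independent, where $X_k$ is $0$ with probability $\delta$ and is drawn from
$\mu_k$ otherwise. For $x>0$, put
\[
\pi_i(x)=\E\left[\frac{x}{x+\sum_{k\ne i}X_k}\right],\qquad
g_i(x)=G(\pi_i(x),x/Y_i),\qquad V_i=\max_{[\varepsilon,1]}g_i .
\]

We use the theorem of Glicksberg~\cite{Glicksberg}: a correspondence from a
nonempty compact convex subset of a locally convex Hausdorff space to itself has a
fixed point if it has a closed graph and nonempty convex values. Send $(\mu_i)$ to
the set of profiles whose $i$th measure is supported on the maximizers of $g_i$ in
$[\varepsilon,1]$, for each $i$. In the weak topology, $g_i(x)$ is jointly
continuous in $x$ and the measures, so the hypotheses hold. Take a fixed point.
Since $g_i=0$ on $[1,\infty)$, inequality~\eqref{eq:Gapprox} gives
\begin{equation}\label{eq:fp}
\pi_i(x)\ell(x)\le V_i+C\ \text{ on }[\varepsilon,2],\qquad
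\pi_i(x)\ell(x)\ge V_i-C\ \text{ on }\supp\mu_i .
\end{equation}

\textbf{Bounds on the payoffs} From $\pi_i(\varepsilon)\ge\delta^{m-1}$ we get
\begin{equation}\label{eq:Vlow}
V_i\ge K-C=N+C+1\qquad\text{for all }i .
\end{equation}

For an upper bound, let $x$ be the least point in the union of the supports, say
$x\in\supp\mu_i$. Write $\pi_i(x)=\delta^{m-1}+Q$, where $Q$ is the contribution
of the event that some $X_k$ with $k\ne i$ is positive. On this event the share
$p$ of Player $i$ is at most $1/2$, and doubling $x$ raises it to
$2p/(1+p)\ge4p/3$. So $\pi_i(2x)\ge\pi_i(x)+Q/3$, and~\eqref{eq:fp} gives
\[
V_i+C\ge\pi_i(2x)\ell(x)-\log2\ge V_i-C+\tfrac13Q\,\ell(x)-\log2 .
\]
Thus $Q\ell(x)\le9C$. Since $\delta^{m-1}\ell(x)\le K$, we obtain $V_i\le K+10C$.

For $j\ne i$, let $x'=\max\supp\mu_j$ and $R=\sum_{k\ne i,j}X_k$. Since
$X_j\le x'$,
\[
\pi_i(x')\ge\E\left[\frac{x'}{2x'+R}\right]\ge\frac12\,\pi_j(x').
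\]
By~\eqref{eq:fp}, $V_j\le2(V_i+C)+C$. So all the values are at most
$\bar V=2K+23C$, which does not depend on $\delta$.

\textbf{No mass at zero in the limit} Let $\delta\to0$, so that
$\varepsilon\to0$. Pass to a sequence along which each $V_i$ converges to some
$V_i^*$ and each $\mu_i$ converges weakly on $[0,1]$ to some $\nu_i$. The law of
$X_i$ also converges to $\nu_i$. For $x>0$, therefore, $\pi_i(x)$ converges to the
winning probability $\pi_i^*(x)$ against independent hash rates with laws
$\nu_k$, $k\ne i$. The convergence is locally uniform because
$0\le\pi_i'(x)\le1/(4x)$.

Suppose $\nu_j(\{0\})=2\eta>0$ for some $j$. For all $x\in(0,1)$,
\[
\ell(x)\prod_{k\ne j}\nu_k(\{0\})\le\ell(x)\,\pi_j^*(x)\le\bar V+C .
\]
Letting $x\to0$, we find an $i\ne j$ with $\nu_i(\{0\})=0$.

Let $x_\delta$ be the least point with $\mu_j([\varepsilon,x_\delta])\ge\eta$. Then
$x_\delta\in\supp\mu_j$ and $x_\delta\to0$. Put $R=\sum_{k\ne i,j}X_k$ and
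$W=\E[x_\delta/(x_\delta+R)]$. By independence,
\[
\pi_i(x_\delta)\ge\frac{\eta}{2}\,W,\qquad
\pi_j(x_\delta)\le\Pr\bigl[X_i\le\sqrt{x_\delta}\,\bigr]\,W+\sqrt{x_\delta}.
\]
The first inequality and~\eqref{eq:fp} give $W\ell(x_\delta)\le2(\bar V+C)/\eta$.
The probability in the second tends to $0$ because $\nu_i(\{0\})=0$. Hence
$\pi_j(x_\delta)\ell(x_\delta)\to0$. But this quantity is at least $V_j-C\ge1$,
by~\eqref{eq:fp} and~\eqref{eq:Vlow}. So no $\nu_j$ has an atom at $0$.

\textbf{The limit is an equilibrium} By continuity of $G$, we have
$G(\pi_i^*(x),x/Y_i)\le V_i^*$ for all $x>0$. Each $x>0$ in $\supp\nu_i$ is a limit
of points of $\supp\mu_i$, so equality holds at $x$. At such a point,
$\pi_i^*(x)>x/Y_i$ because $V_i^*>0$, and $\pi_i^*(x)<1$ because the other hash
rates are almost surely positive.

Let each Player $i$ independently draw its hash rate $x$ from $\nu_i$ and take the
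optimal Equity of Proposition~\ref{prop:kelly} for $\pi_i^*(x)$. Almost surely
this balance sheet is a best response, with excess payoff $V_i^*\in(N,\bar V]$.
This proves Theorem~\ref{thm:mixed}.

\section{Proof for the Repeated Game in Theorem~\ref{thm:repeated}}
\label{app:repeated}
Measure time so that $\tau=1$. A stage that begins with time $\theta>0$ remaining
is paid with probability $\omega(\theta)=1-e^{-\theta}>0$.

Suppose all choices depend on the clock alone. Then a Player's current choice
affects neither its later options nor the later choices of the others. Such a
profile is therefore subgame perfect if and only if it prescribes a mixed
equilibrium of the stage game at every time before $T$. Part~(1) now follows from
Theorem~\ref{thm:main}.

For part~(2), Proposition~\ref{prop:kelly} gives $U_i(h)=G(h_i/H,h_i/Y_i)$. Let
$\Delta_i(h)\ge0$ be the amount by which Player $i$'s best response to the other
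hash rates improves on $U_i(h)$. It is finite by Theorem~\ref{thm:response}. All
Players are active in $\CBH$, so $U_i$ is smooth near $\hat h$. So is $\Delta_i$,
because $\kappa/(1-\rho)$ has a positive derivative and hence the best
response~\eqref{eq:br} is smooth in $A$.

At $\hat h$ we have $\partial U_i/\partial h_i=0$, and
$\partial U_i/\partial h_j<0$ for $j\ne i$. Moreover, $\Delta_i$ attains its
minimum $0$ there. Hence there are $\alpha,\beta>0$ and $a_0\in(0,1)$ such that,
for all $i$ and $0\le a\le a_0$,
\[
U_i((1-a)\hat h)-U_i(\hat h)\ge\alpha a,\qquad
\Delta_i((1-a)\hat h)\le\beta a^2 .
\]
In particular, vectors $\tilde h$ as in the theorem exist. Fix any one of them.

Put $\eta=\min(a_0,\alpha/(3\beta))$ and $a(\theta)=\eta\min(\theta,1)$. Choose
$T_0\ge1$ with $\alpha\eta\,\omega(T_0)T_0/3\ge\max_i\Delta_i(\tilde h)$. Define
the plan
\[
h(\theta)=\tilde h\quad(\theta>T_0),\qquad
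h(\theta)=(1-a(\theta))\,\hat h\quad(\theta\le T_0).
\]
The Players follow the plan, with optimal Equity, as long as all past hash rates
agree with it. Otherwise they play $\CBH$ in every remaining stage.

After a departure from the plan, play is subgame perfect by part~(1), and no
Player $i$ can earn more than $U_i(\hat h)$ in a stage. Changing Equity alone
gains nothing. It therefore suffices to show that a first departure in hash rate
is never profitable. Later stages begin at the points of a Poisson process of
rate~$1$, so the condition at remaining time $\theta$ is
\begin{equation}\label{eq:IC}
\omega(\theta)\,\Delta_i(h(\theta))\le
\int_0^\theta\omega(v)\bigl(U_i(h(v))-U_i(\hat h)\bigr)\,dv .
\end{equation}

Let $\theta\le T_0$. Both $\omega$ and $a$ are concave and vanish at $0$, so
$\omega(v)a(v)\ge(v/\theta)^2\omega(\theta)a(\theta)$ for $v\le\theta$. The right
side of~\eqref{eq:IC} is thus at least $\alpha\,\omega(\theta)a(\theta)\theta/3$.
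The left side is at most $\beta\eta\,\omega(\theta)a(\theta)\theta$, because
$a(\theta)\le\eta\theta$. So~\eqref{eq:IC} holds by the choice of $\eta$.

Let $\theta>T_0$. The integrand is positive, so the right side is at least
$\alpha\eta\,\omega(T_0)T_0/3\ge\Delta_i(\tilde h)$, and~\eqref{eq:IC} holds again.

Finally, $U_i(h(\theta))>U_i(\hat h)$ for all $\theta>0$, so every Player earns
more than under the repetition of $\CBH$. This proves
Theorem~\ref{thm:repeated}.

\section{Proof for Risk Aversion in Proposition~\ref{prop:crra}}
\label{app:crra}
The integral that defines $\rho_\gamma$ equals $1$ at $t=0$ and increases strictly
with $t$. So $\rho_\gamma$ is continuous, increases strictly from $0$, and stays
below $1$. Also,
\[
(1-\rho_\gamma(t))\,e^t
=\left(\int_0^1\bigl((1-v)e^{t/\gamma}+v\bigr)^{-\gamma}dv\right)^{-1}
\]
increases strictly from $1$ to $\infty$. Hence so does $\kappa_\gamma$.

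Write $u=u_\gamma$. Up to a positive affine transformation, a Player's expected
payoff is
\[
\pi u(w_1)+(1-\pi)u(w_0),\qquad w_1=1+b(1-q),\quad w_0=1-bq .
\]
Here $\pi<1$ because $Z>0$. For $h>0$, this payoff is strictly concave in $b$. At
$b=0$ it has value $0$ and derivative $\pi-q$, and its derivative tends to
$-\infty$ as $b\to1/q$. If $\pi\le q$, it is therefore negative. If $\pi>q$, it
has a positive maximum at the unique $b$ with
\begin{equation}\label{eq:crrab}
\pi(1-q)\,u'(w_1)=(1-\pi)\,q\,u'(w_0).
\end{equation}
Equivalently, $w_1/w_0=e^{t/\gamma}$ with $t$ from~\eqref{eq:t}. The case $h=0$ of
Proposition~\ref{prop:foc} and the first equation of~\eqref{eq:foc} follow as
before.

At a best response with $h>0$, differentiate in $h$ with $b$ fixed and
use~\eqref{eq:crrab}. This gives
\[
\bigl(u(w_1)-u(w_0)\bigr)\E[p(1-p)]
=bq\bigl(\pi u'(w_1)+(1-\pi)u'(w_0)\bigr)=\pi b\,u'(w_1).
\]
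Since $b=w_1-w_0$,
\[
\frac{u(w_1)-u(w_0)}{b\,u'(w_1)}
=\int_0^1\left(1-v+v\,\frac{w_0}{w_1}\right)^{-\gamma}dv
=\frac1{1-\rho_\gamma(t)} .
\]
So $\E[p^2]=\rho_\gamma(t)\pi$, and Proposition~\ref{prop:foc} holds with
$\rho_\gamma$.

Next we check that a best response to a constant $A\in(0,Y)$ exists. For
$0<h<Y-A$ we have $e^t=(Y-h)/A$, so the optimal $b=w_0(e^{t/\gamma}-1)$ is at most
$(Y/A)^{1/\gamma}$. The optimal payoff is positive and continuous in $h$ on this
interval. It is at most $b(\pi-q)$, because $u(w)\le w-1$. It therefore tends to
$0$ at both ends of the interval and attains its maximum inside.

The rest of the proofs of Theorem~\ref{thm:response}, Proposition~\ref{prop:key},
and Theorem~\ref{thm:main} for $Z>0$ uses only Proposition~\ref{prop:foc}, the
identity $\kappa=\rho+(1-\rho)e^t$, and the properties of $\rho$ and $\kappa$
verified above. These proofs apply to each Player with its own share function
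$s_{\gamma_i}$, and with Equity determined by~\eqref{eq:crrab}. This proves
Proposition~\ref{prop:crra}.

\end{document}
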